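# THE PRICE OF UNCONDITIONAL STABILITY FOR MULTISTEP ADAPTIVE ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** How well can a multistep adaptive algorithm track if its mean recursion must stay stable under every reduction of the gain? We answer this for linear random vector fields with independent noises and scalar rational filters of any order. Let the true system be a stationary process of speed γ, whose spectrum has a nonzero absolutely continuous part with finite fourth moment. The least mean square error at the nominal gain is then asymptotic to Cγ^{4/5}, however smooth the motion is. The constant C is an explicit factor times a variational functional of the spectrum, which we evaluate for the Jakes spectrum. For lens-shaped sets of complex gains we obtain every exponent from 2/3 to 4/5, again with the exact constant. The key is a sharp inequality for positive real functions, whose extremal is hypergeometric. For a constant acceleration, the optimum is approached by banks of resonators with Epanechnikov weights, whose noiseless recursions converge globally on smooth convex potentials.

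# PART 1: INTRODUCTION, EXAMPLES, AND BACKGROUND.

A multistep algorithm filters its corrections before using them:

$$\theta_{t+1}=\theta_t+A(q)V_t ,\tag{1.1}$$

where q is the delay operator and $V_t$ a random vector field. The choice of A raises two problems.

The first is tracking: the filter should exploit the smoothness of the motion of the true system. The second is stability: the slope of the mean vector field drops when the signal fades, when excitation weakens, or when a nonlinearity saturates. We call an algorithm *unconditionally stable* if no reduction of this slope destabilizes its mean recursion.

Benveniste (1984) treats the choice of the filter in his Theorem 8 and stability in his Theorem 6, but does not ask what one costs the other. The local criterion of that Theorem 6 involves only the static gain of the filter, which would suggest that there is no cost. This criterion is however not sufficient. The continuous time filter $(1+s)^{-2}$ and the field $-3\theta$ satisfy it, yet give the unstable polynomial $s^3+2s^2+s+3$.

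Two groups of works bear on the question.

The first group studies tracking without a stability margin. Lindbom, Sternad & Ahlén (2001) design the filter by Wiener methods. Shu, Simon & Ros (2015) tune loops of orders two and three optimally. Jin, Zheng & Guo (2026) and Sahu, Hogan & Wells (2026) bound the tracking error of momentum algorithms.

The second group studies stability over a range of gains. It is classical that unconditional stability limits the slope of the loop gain (Bode (1945)), so that a loop with three integrators is only conditionally stable (Gardner (2005)). The order barrier of Dahlquist (1963) has the same origin. Tannenbaum (1980) expressed gain margins as values omitted by an analytic function; Wu, Chen, Jovanović & Georgiou (2024) apply this to optimization. Wu, Petersen & Shames (2025) and Van Scoy & Bianchin (2025) bound the convergence rate of exact, noiseless tracking. Mohammadi, Razaviyayn & Jovanović (2025) trade rate against noise for a fixed optimum. Scruggs (2025) treats H² control with passive feedback as a convex program.

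The existence of an obstruction at order two is thus known. To my knowledge, the least tracking error under this constraint, and the filters which approach it, are not. We shall answer three questions.

(i) What is this least error for slow motions, over filters of all orders?

(ii) How large must a finite gain margin be to have the same effect?

(iii) For a constant acceleration, does global convergence cost more than unconditional stability?

The rest of this part gives examples and tools. Part 2 answers (i) and (ii), and Part 3 answers (iii). The longer proofs are in two appendices.

## I TWO EXAMPLES.

### I.1 THE PHASE LOCKED LOOP.

With white noise, the linearized and normalized phase detector is $V_t=S_t-\theta_t+\xi_t$, where $S_t$ is the true phase. A fade multiplies its slope by some $\lambda\in(0,1]$. For the 4-PSK Costas loop, λ is the fourth power of the amplitude ratio, so small values are common.

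### I.2 LEAST SQUARES.

Let $y_t=\phi_t^TS_t+v_t$, with i.i.d. regressors of second moment matrix Σ and an independent i.i.d. noise. Take $V_t=\Sigma^{-1}\phi_t(y_t-\phi_t^T\theta_t)$. If the second moment matrix drops to Σ′, with $0<\Sigma'\le\Sigma$, the modes of the mean algorithm have as gains the eigenvalues of $\Sigma^{-1}\Sigma'$. These may lie anywhere in (0,1]. Fields which are not gradients, such as those of instrumental variable methods, can give complex gains.

## II PREREQUISITES.

Let Π be the half-plane Re s > 0. The norm of $H^2(\Pi)$ is given by $\|T\|^2=\frac1{2\pi}\int|T(i\omega)|^2d\omega$. A function is *positive real* (PR) if it is analytic in Π, has positive real part, and is real on (0,∞). We use three classical facts; see Duren (1970) and Hoffman (1962).

**(P1)** Let U be PR. By the Herglotz representation, $U(\sigma)/\sigma$ is nonincreasing on (0,∞). If c is its limit at ∞, then $U(s)-cs$ is PR or zero. We set

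$$\kappa(U)=\lim_{\sigma\downarrow0}U(\sigma)/\sigma\in(0,\infty].$$

The PR functions whose value at a given $\sigma_0>0$ lies in a given compact subset of (0,∞) form a compact family for locally uniform convergence.

**(P2)** Let D be analytic in Π and real on (0,∞), with bounded imaginary part. Transplanted to the disc, D belongs to every $H^r$, $r<\infty$, with norm bounded in terms of $|D(1)|$ and $\sup|\mathrm{Im}\,D|$. It is the Poisson integral of its boundary values, and

$$D(\sigma)-D(1)=\frac1\pi\int \mathrm{Im}\,D(i\omega)\Big(\frac{\omega}{1+\omega^2}-\frac{\omega}{\sigma^2+\omega^2}\Big)d\omega .\tag{1.2}$$

In particular, if PR functions $U_k$ converge locally uniformly to a PR function U, then $\log|U_k(i\omega)|\to\log|U(i\omega)|$ weakly in $L^2(d\omega/(1+\omega^2))$.

**(P3)** (Fatou) Let Γ be a compact null subset of the unit circle, symmetric about the real axis. There is an analytic function g in the disc, with real coefficients, Re g > 0 and g(0) = 1, such that Re g tends to ∞ at each point of Γ and g extends continuously to the rest of the circle.

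# PART 2: TRACKING A STATIONARY MOTION.

## I THE MODEL AND THE PROBLEM.

### I.1 THE MODEL.

**Assumption 1:** the vector field on $\mathbb R^n$ is

$$V_t=H_t(S_t-\theta_t)+\xi_t .\tag{2.1}$$

The pairs $(H_t,\xi_t)$ are i.i.d., square integrable and independent of S. Moreover $EH_t=I$, $E(\xi_t|H_t)=0$, and $\delta=\mathrm{Tr}\,\Delta>0$, where $\Delta=\mathrm{cov}\,\xi_t$.

Since the mean slope is normalized, Δ is the quality criterion of Benveniste & Ruget (1982).

**Assumption 2:** $S_t=X(\gamma t)$, where X is stationary and $E\,X(\tau)^TX(0)=\int e^{i\tau x}\mu(dx)$ for a finite measure μ. We write f for the density of the absolutely continuous part of μ.

An *algorithm* is a recursion $Q(q)\theta=P(q)V$, where P and Q are coprime real polynomials with P(0) = 0 and Q(0) = 1. Its filter is $L=P/Q$; the form (1.1) corresponds to $L=qA/(1-q)$. Its *sensitivity* is

$$G=\frac1{1+L}=1+\sum_{j\ge1}g_jq^j,\qquad\text{and we set}\quad N(G)=\sum_{j\ge1}g_j^2 .$$

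Every real rational G with G(0) = 1 arises in this way.

### I.2 THE STABILITY REQUIREMENT.

The algorithm is *stable at the gain λ* if $Q+\lambda P$ has no zero in the closed unit disc. This is stability of the mean recursion when the slope is multiplied by λ. For $1\le p\le2$, define the lens and the sector

$$\Omega_p=\{1\}\cup\Big\{\lambda\ne0,1:\ \Big|\arg\frac{\lambda}{1-\lambda}\Big|\le\pi-\frac{p\pi}2\Big\},\qquad C_p=\Big\{w\neq0:\ |\arg w|<\frac{p\pi}2\Big\}.$$

The algorithm is *$\Omega_p$-stable* if it is stable at every $\lambda\in\Omega_p$. Since $\Omega_2=(0,1]$, the case p = 2 is unconditional stability. The set $\Omega_1$ is the disc $|\lambda-\frac12|\le\frac12$ without the origin.

**Lemma 1:** an algorithm is $\Omega_p$-stable if and only if G has no pole in the closed disc and maps it into $C_p\cup\{0\}$. In that case G maps the open disc into $C_p$.

PROOF: we have $Q+\lambda P=(Q+P)(\lambda+(1-\lambda)G)$. As λ ranges over $\Omega_p\setminus\{1\}$, the number $-\lambda/(1-\lambda)$ ranges over the complement of $C_p\cup\{0\}$. The last assertion follows from the open mapping theorem. ∎

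### I.3 THE TRACKING ERROR.

Let $e=S-\theta$. We consider square integrable solutions e which are stationary jointly with the data, with $e_t$ depending only on S and on $(H_u,\xi_u)_{u<t}$. Let J(L) be the infimum of $E|e_t|^2$ over these solutions, or ∞ if there is none. Set $h=E\|H_t-I\|^2$.

**Lemma 2:** let the algorithm be stable at λ = 1, and set

$$J_0=\delta N(G)+\int|G(e^{-i\gamma x})|^2\mu(dx).\tag{2.2}$$

Then $J(L)\ge J_0$. If $hN(G)<1$, the solution exists and is unique, and $J(L)\le J_0/(1-hN(G))$.

PROOF: with $\eta_t=(H_t-I)e_t+\xi_t$, the recursion reads

$$e=G(q)S-(1-G(q))\eta .\tag{2.3}$$

Given S, the $\eta_t$ are martingale differences. Hence $E|e_t|^2$ equals the integral in (2.2) plus $N(G)E|\eta_t|^2$. Moreover $\delta\le E|\eta_t|^2\le\delta+hE|e_t|^2$. Finally, the right side of (2.3) is Lipschitz in e, in mean square, with constant $(hN(G))^{1/2}$. ∎

The quantity to be found is

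$$J_p^*(\gamma)=\inf\{J(L):\ L\text{ is }\Omega_p\text{-stable}\}.$$

The filter and its order may depend on γ in any way.

## II MAIN THEOREMS.

### II.1 A SHARP INEQUALITY.

Define positive constants by

$$\kappa_p^{\,p}=\frac{\Gamma(\frac{p+1}2)\Gamma(\frac{p+3}2)}{\sqrt\pi\,\Gamma(p+\frac32)},\qquad a_p=\frac{2\,\Gamma(\frac{p+1}2)\Gamma(\frac{p+3}2)}{\Gamma(\frac p2)\Gamma(\frac p2+1)},\qquad K_p=\frac{2p}{2p+1}\,a_p\kappa_p ,$$

and set

$$G_p(s)=(\kappa_ps)^p\;{}_2F_1\Big(\frac p2,\frac{p+1}2;\,p+\frac32;\,-s^2\Big).\tag{2.4}$$

In particular $K_1=32/(9\pi^2)$, $K_2=3\pi/(5\sqrt5)$, $\kappa_2^2=1/5$, and

$$G_2(s)=\int_0^1\frac{s^2x^2}{1+s^2x^2}\;\frac32(1-x^2)\,dx .\tag{2.5}$$

**Theorem 1: lag versus noise.** Let $1\le p\le2$. Let U be PR, with $\kappa(U)<\infty$ and $1-U^p\in H^2(\Pi)$. Then

$$\kappa(U)\,\|1-U^p\|^2\ \ge\ K_p .\tag{2.6}$$

The function $G_p^{1/p}$ is PR, and equality holds exactly when $U(s)^p=G_p(s/\beta)$ for some β > 0.

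PROOF: see Appendix A.

Here $U^p$ plays the role of a continuous time sensitivity. The first factor in (2.6) governs the error due to a slow motion, and the second is the noise bandwidth.

### II.2 THE LEAST TRACKING ERROR.

The spectrum enters through the functional

$$\Phi_p(f)=\inf\Big\{\int|Z(ix)|^{2p}f(x)\,dx:\ Z\text{ is PR and }Z(\sigma)\ge\sigma\text{ for all }\sigma>0\Big\}.\tag{2.7}$$

The choice Z(s) = s shows that $\Phi_p(f)\le\int|x|^{2p}f$.

**Theorem 2: the barrier.** Let Assumptions 1 and 2 hold, with $1\le p\le2$ and $\int|x|^{2p}f<\infty$.

(i) If f is not a.e. zero, then $\Phi_p(f)>0$ and, as γ → 0,

$$J_p^*(\gamma)\ \sim\ (2p+1)\Big(\frac{K_p\,\delta\,\gamma}{2p}\Big)^{\frac{2p}{2p+1}}\Phi_p(f)^{\frac1{2p+1}} .\tag{2.8}$$

The same holds for the infimum over the $\Omega_p$-stable algorithms (1.1) with A stable and rational.

(ii) If f = 0 a.e., then $J_p^*(\gamma)=0$ for every γ.

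(iii) In case (i), suppose that Δ and the matrix spectral measure of X are scalar multiples of the identity. Then (2.8) also holds for the infimum over real rational n×n filters with L(0) = 0. Stability at λ means here that $(I+\lambda L)^{-1}$ has no pole in the closed disc.

PROOF: see Appendix B.

**Comments:** without the constraint, smoothness always helps. If μ has a moment of order 2k, take $G=((1-q)/(1-rq))^k$ with $1-r=\gamma^{2k/(2k+1)}$. Lemma 2 gives an error $O(\gamma^{2k/(2k+1)})$.

With the constraint, the exponent stops at 4/5 for real gains. For the disc $\Omega_1$ it stops at 2/3, which one-step algorithms already reach. Only purely singular spectra, such as a jitter of known frequency, escape the barrier.

### II.3 FINITE GAIN MARGINS.

Let $J^*(\gamma,\varepsilon)$ be the infimum of J(L) over the algorithms stable at every $\lambda\in[\varepsilon,1]$.

**Theorem 3: the critical margin.** Let Assumptions 1 and 2 hold, with $\mu=f\,dx\neq0$ and $\int x^4f<\infty$. Let γ → 0 and $\varepsilon=\varepsilon(\gamma)\in(0,1)$.

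(i) If $\varepsilon/\gamma^{2/5}\to0$, then $J^*(\gamma,\varepsilon)\sim J_2^*(\gamma)$.

(ii) If $\varepsilon/\gamma^{2/5}\to\infty$, then $J^*(\gamma,\varepsilon)=o(J_2^*(\gamma))$.

PROOF: see Appendix B, step 6.

The critical value of ε is thus of the order of the optimal root mean square error itself.

## III APPLICATION: FADING CHANNELS.

The usual model of a mobile radio channel is the Jakes spectrum $f_J(x)=1/(\pi\sqrt{1-x^2})$ on (−1,1).

**Theorem 4: band-limited motions.** If f vanishes outside [−1,1] and $\int f=1$, then $\Phi_p(f)\le4^{-p}$. Equality holds for $f=f_J$.

PROOF: take Bode's ideal cutoff function $Z_*(s)=\frac12(s+\sqrt{1+s^2})$. It is admissible in (2.7) and has modulus ½ on the band. This gives the inequality.

Now let Z be admissible, and set $D=\log(Z/Z_*)$. By (P2) and Hölder's inequality, $D/\sqrt{1+s^2}$ belongs to $H^1$ of the disc. For |x| > 1 we have $\arg Z_*(ix)=\frac\pi2\mathrm{sgn}\,x$. The real part of $D/\sqrt{1+s^2}$ at such a point ix is therefore

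$$\mathrm{sgn}(x)\,\mathrm{Im}\,D(ix)/\sqrt{x^2-1}\le0.$$

Poisson's formula at σ then gives

$$\frac{\sigma D(\sigma)}{\sqrt{1+\sigma^2}}\le\int_{-1}^1\frac{\sigma^2}{\sigma^2+x^2}\,\log|2Z(ix)|\,f_J(x)\,dx .$$

As σ → ∞, the left side has a nonnegative limit. Hence $\int\log|2Z|\,f_J\ge0$, and Jensen's inequality gives $\int|Z|^{2p}f_J\ge4^{-p}$. ∎

For the Jakes spectrum we obtain

$$J_2^*(\gamma)\sim5\Big(\frac{3\pi\,\delta\gamma}{40\sqrt5}\Big)^{4/5}\approx0.826\,(\delta\gamma)^{4/5}.\tag{2.9}$$

Compare this with the classical second order loop, whose limiting sensitivity is $s^2/(s^2+as+k)$. For that loop, the left side of (2.6) is $(a^2+k)/(2a\sqrt k)$, with minimum 1. Its optimally tuned error is given by (2.8) with $K_2$ replaced by 1 and $\Phi_2$ by $\int x^4f_J=3/8$. This is $1.356\,(\delta\gamma)^{4/5}$. The constant in (2.9) is 39% smaller, and no unconditionally stable algorithm improves on it.

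# PART 3: CONSTANT ACCELERATION AND GLOBAL CONVERGENCE.

## I THE MODEL.

We keep Assumption 1 and take $S_t=\alpha t^2/2$, with $\alpha\ne0$. For a phase locked loop, this is a frequency ramp.

The error satisfies $(Q+P)e+P\eta=QS$. It can be stationary only if QS is constant, that is, if $(1-q)^2$ divides Q. In that case Lemma 2 holds, by the same proof, with

$$J_0=\delta N(G)+|\alpha|^2\,(G''(1)/2)^2.\tag{3.1}$$

Let F be a convex function with 1-Lipschitz gradient and a unique minimizer. An algorithm is *globally convergent* if, for every such F, the recursion with $V_t=-\nabla F(\theta_t)$ converges to the minimizer from every initial condition. The choice $F=\lambda|\theta|^2/2$ shows that this implies unconditional stability.

## II MAIN THEOREM.

For a probability measure ρ on (0,1] and β > 0, set

$$R_\rho(s)=\int\frac{s^2x^2}{1+s^2x^2}\,\rho(dx),\qquad G(q)=\frac{R_\rho((1-q)/\beta)}{R_\rho(1/\beta)} .\tag{3.2}$$

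If ρ has finite support, G is rational, and we call the algorithm a *bank of resonators*.

**Theorem 5: global convergence at no extra cost.** Let Assumption 1 hold, with $S_t=\alpha t^2/2$. As α → 0, the infimum of J(L) over unconditionally stable algorithms, and its infimum over globally convergent algorithms, are both asymptotic to

$$5\,(K_2\delta/4)^{4/5}\,|\alpha|^{2/5}.\tag{3.3}$$

Every bank of resonators is globally convergent. The value (3.3) is approached by banks whose weights approximate the density $\frac32(1-x^2)$.

PROOF: set $\gamma=|\alpha|^{1/2}$ and $B=\gamma^{4/5}$. The quantity (3.3) equals $B\min_{\kappa>0}(\delta K_2/\kappa+\kappa^4)$.

*Lower bound.* Take a sequence of unconditionally stable algorithms along which α → 0 and $J_0/B$ has a finite limit. Form $U_k(s)=G_k(e^{-Bs})^{1/2}$. As in Appendix B, step 2, a subsequence converges to a PR function U with $\|1-U^2\|^2\le\lim N(G_k)/B$.

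The last term of (3.1) equals $B\kappa(U_k)^4$. Since $\kappa(U_k)\ge U_k(\tau)/\tau$ for every τ > 0, we have $\liminf\kappa(U_k)\ge\kappa(U)$. So κ(U) is finite, and Theorem 1 gives $\lim J_0/B\ge\delta K_2/\kappa(U)+\kappa(U)^4$.

*Upper bound.* In (3.2), take $\rho=\frac32(1-x^2)dx$ and $\beta=\kappa_2B/\kappa$. By (2.5), this is the function (B.2) of Appendix B with Z(s) = s. Hence (B.3) gives $N(G)\le(1+o(1))BK_2/\kappa$. Also $G''(1)/2\sim\kappa^2/B^2$. The best κ gives (3.3).

For fixed β, let finitely supported measures converge weakly to ρ. As q ranges over the closed disc, $(1-q)/\beta$ ranges over a compact subset of $\Pi\cup\{0\}$, where the integrand of (3.2) is jointly continuous in s and $x\in[0,1]$. So the sensitivities converge uniformly on the closed disc, and the values G″(1) converge too. Lemma 2 then applies.

*Global convergence.* Let ρ have finite support. The function $R_\rho(s)/s=\int(s+1/(x^2s))^{-1}\rho(dx)$ is PR. So is its reciprocal, which has a simple pole at 0. Removing this pole leaves a PR function, by (P1) applied in the variable 1/s. Therefore

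$$\frac{1-q}{G(q)}=\frac k{1-q}+W(q),$$

where k > 0, and W is analytic with Re W ≥ 0 on the closed disc.

Set $d=(1-q)(\theta+V)$. We have $Q(\theta+V)=(Q+P)V$, and the only zero of Q in the closed disc is the double zero at 1. Thus d is the response of $(1-q)/G$ to $(V_t)_{t\ge0}$, plus a constant, plus an exponentially decaying sequence.

Write $m_T=|\sum_0^TV_t|$ and $v_T^2=\sum_0^T|V_t|^2$. The contribution of W to $\sum\langle V_t,d_t\rangle$ is nonnegative, by causality and Parseval's formula. So, with C independent of T,

$$\sum_{t=0}^T\langle V_t,d_t\rangle\ \ge\ \frac k2\,(m_T^2+v_T^2)-C(m_T+v_T).\tag{3.4}$$

On the other hand, by Nesterov (2018), Theorem 2.1.5,

$$F(\theta')\ge F(\theta)+\langle\nabla F(\theta),\theta'-\theta\rangle+\tfrac12|\nabla F(\theta')-\nabla F(\theta)|^2.$$

For $\Lambda_t=F(\theta_t)-\frac12|V_t|^2$, this gives $\Lambda_t\ge\min F$ and $\langle V_t,d_t\rangle\le\Lambda_{t-1}-\Lambda_t$ for t ≥ 1. The left side of (3.4) is therefore bounded above, so $v_T$ is bounded and $\nabla F(\theta_t)\to0$. The gradient of a convex function with a unique minimizer is bounded away from zero outside any neighbourhood of that minimizer. Hence $\theta_t$ converges to it. ∎

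**Comments:** the last argument is of Popov type; see Lessard, Recht & Packard (2016) for such arguments in optimization. The optimal weight is the kernel of Epanechnikov (1969), with the *period* of the resonator as its variable. The asymptotic error is $K_2^{4/5}\approx0.872$ times that of the best classical second order loop.

## III GUIDELINES FOR THE DESIGN.

**Step 1:** choose p so that $\Omega_p$ contains the gains to be tolerated. The optimal filters for p = 2 have almost no phase margin at reduced gains, and a smaller p restores one.

**Step 2:** choose Z nearly optimal in (2.7). Take $Z_*$ if only the bandwidth of the motion is known. For a constant acceleration, use (3.2) directly.

**Step 3:** form the sensitivity (B.2), with $\kappa^{2p+1}=\delta K_p/(2p\,\Phi_p(f))$. Approximate it by a rational function as in Appendix B, step 4.

# CONCLUSION.

For the linear model (2.1), the cost of stability over a lens of gains has been found to leading order, constant included. The noise enters only through the trace of the quality criterion, and a stationary motion only through $\Phi_p(f)$.

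The results are asymptotic, and the nearly optimal filters may have high order. The error is measured at the nominal gain, and stability at the other gains concerns the mean recursion. We have not determined the constant for matrix filters with anisotropic data, nor for globally convergent algorithms tracking a stationary motion.

# APPENDIX A: PROOF OF THEOREM 1.

For p > 1 the sector $C_p$ is not convex. The problem becomes convex in the logarithm of the sensitivity, a device related to that of Barratt & Boyd (1992) for loop shaping. We shall exhibit the Lagrange multiplier explicitly. Write $a=a_p$.

**Step 1: a differential equation.** For Re z > 0, set

$$y(z)=c\int_{-1}^1(1-x^2)^p(z-ix)^{-p}dx,\qquad c=\kappa_p^{\,p}\Big/\int_{-1}^1(1-x^2)^pdx .\tag{A.1}$$

Expanding in powers of 1/z shows that $y(z)=G_p(1/z)$. For p = 2, an integration by parts gives (2.5). The connection formula for ${}_2F_1$ at infinity (DLMF, 15.8.2) gives $y(z)=1-az+O(z^2)$ at 0.

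The x-derivative of $(1-x^2)^{p+1}(z-ix)^{-p-1}$ is

$$i(p+1)(1-x^2)^p(z-ix)^{-p-2}\,\big[1+z^2-(z-ix)^2\big].$$

Its integral over [−1,1] vanishes, so

$$(1+z^2)\,y''=p(p+1)\,y .\tag{A.2}$$

Thus y continues analytically to the plane slit along $\{it:|t|\ge1\}$. The points ±i are regular singular, with exponents 0 and 1. Hence every solution in Π extends continuously to the closed half-plane. Values on the imaginary axis are always taken from Π. The function $g(t)=y(it)$ satisfies

$$(1-t^2)g''+p(p+1)g=0,\qquad g(0)=1,\quad g'(0)=-ia .\tag{A.3}$$

**Step 2: $G_p^{1/p}$ is PR.** By (A.1), g(t) is a positive multiple of $e^{-ip\pi/2}$ for t > 1. By monotone convergence, this also holds at t = 1.

On (0,1), set $v=-\mathrm{Im}\,g$ and $w=t(1-t^2)$. Then v(0) = 0, v′(0) = a, and

$$(v'w-vw')'=(6-p(p+1))\,t\,v .$$

Since p ≤ 2, the ratio v/w is nondecreasing as long as v > 0. Hence $v\ge aw>0$ on (0,1). Moreover $\mathrm{Im}(\bar gg')$ is constant and equal to −a. So arg g decreases from 0 to $-p\pi/2$ on [0,1].

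On the real axis, y is positive and decreasing near +∞, and convex wherever it is positive. It is therefore positive on [0,∞).

The bounded harmonic function Im y is thus nonpositive on the boundary of the first quadrant, and so negative inside. Then arg y is a bounded harmonic function in the quadrant, with boundary values in $[-p\pi/2,0]$. By the maximum principle and symmetry, y maps Π into $C_p$.

Hence $U_p=G_p^{1/p}$ is PR, with $\kappa(U_p)=\kappa_p$, and

$$\arg G_p(i\omega)=\frac{p\pi}2\,\mathrm{sgn}\,\omega\qquad(0<|\omega|\le1).\tag{A.4}$$

We also record that $G_p$ is continuous on the closed half-plane, where

$$|G_p(s)|\le C|s|^p,\qquad|1-G_p(s)|\le\frac C{1+|s|},\qquad G_p(s)\sim(\kappa_ps)^p\ \text{ as }s\to0 .\tag{A.5}$$

**Step 3: the multiplier.** For z in Π, set $Y(z)=y(-z)$, using the continuation through the segment (−i,i). This is another solution of (A.2). Define

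$$\psi(s)=y(1/s)\,Y(1/s),\qquad b=\frac{2a}{2p+1}.$$

We claim that, for real ω ≠ 0,

$$\mathrm{Re}\,\psi(i\omega)=|G_p(i\omega)|^2,\qquad\omega\,\mathrm{Im}\,\psi(i\omega)\le0,\qquad\mathrm{Im}\,\psi(i\omega)=0\ \text{ if }|\omega|\ge1 .\tag{A.6}$$

For |t| ≤ 1 we have $Y(it)=\overline{g(t)}$, which settles the case |ω| ≥ 1.

Near t = 1, equation (A.3) has the Frobenius basis

$$g_1(t)=(t-1)+O((t-1)^2),\qquad g_0(t)=r(t)+k\,g_1(t)\log(1-t).$$

Here $g_1$ and r are real analytic, r(1) = 1, and $k=p(p+1)/2$. For t < 1, write $g=c_0g_0+c_1g_1$, so that $c_0=g(1)$ and $Y(it)=\bar c_0g_0+\bar c_1g_1$.

The half-plane Π corresponds to Im t < 0. Continuing through it to t > 1 changes $\log(1-t)$ into $\log(t-1)+i\pi$. Consequently

$$Y(it)=\overline{g(t)}+2\pi ik\,\overline{g(1)}\,g_1(t)\qquad(t>1).$$

This holds first near 1, and then on (1,∞), because both sides solve the equation in (A.3). On (1,∞), the function $g_1$ is convex wherever it is positive, and so it stays positive. Also $g(t)\overline{g(1)}>0$ by step 2. Hence $g(t)Y(it)$ has real part $|g(t)|^2$ and positive imaginary part. Since $t=-1/\omega$, (A.6) follows by symmetry.

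At z = ∞, the Frobenius expansions of (A.2) give, in the closed half-plane,

$$y=\kappa_p^{\,p}z^{-p}(1+O(z^{-2})),\qquad Y=d\,z^{p+1}+O(z^{p-1}).$$

The Wronskian $yY'-y'Y$ is constant and equals 2a at 0. Hence $(2p+1)\kappa_p^{\,p}d=2a$, and $\psi(s)=b/s+O(s)$ as s → 0. Since yY is even near z = 0, we have $\psi(s)=1+O(s^{-2})$ at infinity. Therefore, in the closed half-plane,

$$\psi(s)-1=\frac b{s(1+s)}+\psi_1(s),\qquad|\psi_1(s)|\le\frac C{(1+|s|)^2} .\tag{A.7}$$

**Step 4: a convex form of the norm.** Let $G=U^p$, with U as in the theorem. We claim that

$$\|1-G\|^2=\frac1{2\pi}\int\big(|G|^2-1-2\log|G|\big)\,d\omega .\tag{A.8}$$

This is a form of Bode's sensitivity integral. The integrand is nonnegative and equals $|1-G|^2+2\,\mathrm{Re}(G-1-\log G)$. By Poisson's formula,

$$\int\frac{\sigma^2}{\sigma^2+\omega^2}\,\mathrm{Re}(G-1-\log G)\,d\omega=\pi\sigma\,\big(G(\sigma)-1-\log G(\sigma)\big).$$

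As σ → ∞, the right side is $O(\sigma|1-G(\sigma)|^2)$. This tends to 0 because $1-G\in H^2$. Monotone convergence gives (A.8).

**Step 5: the inequality.** Set $D=p\log(U/U_p)$. Its imaginary part is bounded, and $D(0+)=p\log(\kappa(U)/\kappa_p)$. By (A.4),

$$\omega\,\mathrm{Im}\,D(i\omega)\le0\quad\text{for a.e. }|\omega|<1 .\tag{A.9}$$

The function $u\mapsto e^{2u}-1-2u$ is strictly convex. So (A.8) and (A.6) give

$$\|1-G\|^2-\|1-G_p\|^2\ \ge\ \frac1\pi\int(\mathrm{Re}\,\psi-1)\,\mathrm{Re}\,D\,d\omega ,\tag{A.10}$$

with equality only if D = 0. We split the integral according to (A.7).

The product $\psi_1D$ belongs to $H^1(\Pi)$, since $(1+s)\psi_1$ and $D/(1+s)$ belong to $H^2(\Pi)$. Its integral along the axis vanishes, so

$$\int\mathrm{Re}\,\psi_1\,\mathrm{Re}\,D\,d\omega=\int\mathrm{Im}\,\psi_1\,\mathrm{Im}\,D\,d\omega .$$

On the axis, $1/(s(1+s))$ has real part $-1/(1+\omega^2)$ and imaginary part $-1/(\omega(1+\omega^2))$. The other term of (A.7) therefore contributes $-bD(1)$ to (A.10).

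Now let σ ↓ 0 in (1.2). The convergence is monotone on |ω| < 1, by (A.9), and dominated elsewhere. We get

$$-D(1)=-D(0+)+\frac1\pi\int\mathrm{Im}\,\frac1{i\omega(1+i\omega)}\;\mathrm{Im}\,D\,d\omega .$$

The right side of (A.10) thus equals $-bD(0+)+\frac1\pi\int\mathrm{Im}\,\psi\,\mathrm{Im}\,D\,d\omega$. This last integral is nonnegative, by (A.6) and (A.9). Hence

$$\|1-U^p\|^2\ \ge\ \|1-G_p\|^2-pb\,\log(\kappa(U)/\kappa_p).\tag{A.11}$$

Apply (A.11) to $U_p(s/\beta)$. It gives $(\beta-1)\|1-G_p\|^2\ge pb\log\beta$ for all β > 0. Hence $\|1-G_p\|^2=pb=K_p/\kappa_p$.

Finally, the left side of (2.6) is invariant under dilations of s, so we may assume $\kappa(U)=\kappa_p$. Then (A.11) is (2.6), and equality forces D = 0. ∎

# APPENDIX B: PROOFS OF THEOREMS 2 AND 3.

There are two frequency scales: the speed γ of the motion, and the much larger bandwidth $B=\gamma^{2p/(2p+1)}$ of the algorithm. Note that $(\gamma/B)^{2p}=B$.

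Let $\mathcal G_p$ be the set of analytic maps of the open disc into $C_p$, with real coefficients and G(0) = 1. Using a.e. boundary values, set

$$J_\gamma(G)=\delta N(G)+\int|G(e^{-i\gamma x})|^2f(x)\,dx,\qquad I(Z)=\int|Z(ix)|^{2p}f(x)\,dx .$$

The right side of (2.8) equals $BC_*$, where

$$C_*=\min_{\kappa>0}\big(\delta K_p/\kappa+\kappa^{2p}\,\Phi_p(f)\big).\tag{B.1}$$

Except in step 4, we assume that f is not a.e. zero.

**Step 1: semicontinuity.** *Let $0<\kappa<\infty$, and let $Z_k$ be PR functions with $\liminf Z_k(\sigma)\ge\kappa\sigma$ for every σ > 0. Then $\liminf I(Z_k)$ is positive and at least $\kappa^{2p}\Phi_p(f)$.*

Pass to a subsequence along which $I(Z_k)$ tends to its lower limit, $Z_k(1)\to m\in[\kappa,\infty]$, and $Z_k/Z_k(1)$ converges to a PR function Z.

The functional $u\mapsto\int e^{2pu}f$ is convex on $L^2(dx/(1+x^2))$, and lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous. By (P2), $\lim I(Z_k)\ge m^{2p}I(Z)$.

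Here I(Z) > 0, because $\log|Z|$ is finite a.e. This settles the case m = ∞. If m is finite, $mZ/\kappa$ is admissible in (2.7), which proves the claim.

Applying the claim to a minimizing sequence gives $\Phi_p(f)>0$.

**Step 2: the lower bound.** *We have $\liminf_{\gamma\to0}B^{-1}\inf_{\mathcal G_p}J_\gamma\ge C_*$.*

Take $\gamma=\gamma_k\to0$ and $G_k\in\mathcal G_p$, such that $J_\gamma(G_k)/B\to\ell<\infty$ and $N(G_k)/B\to\nu$. The functions $U_k(s)=G_k(e^{-Bs})^{1/p}$ are PR. By the Cauchy–Schwarz inequality,

$$|1-U_k(\sigma)^p|^2\le N(G_k)/(2B\sigma).$$

Using (P1) at a large $\sigma_0$, we may assume that $U_k$ converges to a PR function U. By Parseval's formula, for each σ > 0,

$$\frac1{2\pi}\int_{|\omega|\le\pi/B}|1-U_k(\sigma+i\omega)^p|^2d\omega\le N(G_k)/B .$$

Fatou's lemma gives $1-U^p\in H^2$ and $\|1-U^p\|^2\le\nu$.

Now set $Z_k(s)=(B/\gamma)\,U_k(\gamma s/B)$, so that $J_\gamma(G_k)/B=\delta N(G_k)/B+I(Z_k)$. Fix σ, τ > 0. For large k we have $\gamma\sigma/B\le\tau$, and then $Z_k(\sigma)/\sigma\ge U_k(\tau)/\tau$ by (P1). Letting k → ∞ and then τ ↓ 0, we get $\liminf Z_k(\sigma)\ge\kappa(U)\sigma$.

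By step 1, κ(U) is finite and $\ell\ge\delta\nu+\kappa(U)^{2p}\Phi_p(f)$. Theorem 1 gives $\nu\ge K_p/\kappa(U)$. Hence $\ell\ge C_*$.

By Lemmas 1 and 2, this proves the lower bound in (2.8).

**Step 3: matching the two scales.** We first show that the infimum (2.7) is unchanged if $Z(s)-s$ is required to be bounded and continuous on the closed half-plane.

Let Z be admissible, with $I(Z)<\infty$. By (P1), $Z=cs+Z_1$, where c ≥ 1 and $Z_1$ is PR or zero. Replace $Z_1$ by $Z_1/(1+\epsilon Z_1)$, whose modulus is at most $\min(|Z_1|,1/\epsilon)$. Then shift the argument of this bounded function from s to $s+\epsilon'$. By dominated convergence and the moment assumption, each operation changes I arbitrarily little. Division by c then does not increase I.

Take such a regular Z, fix κ > 0, and set

$$\beta=\frac{\kappa_pB}\kappa,\qquad s_\gamma(q)=\frac\gamma\beta\,Z\Big(\frac{1-q}\gamma\Big),\qquad G^\gamma(q)=\frac{G_p(s_\gamma(q))}{G_p(s_\gamma(0))} .\tag{B.2}$$

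Then $G^\gamma$ belongs to $\mathcal G_p$ and is continuous on the closed disc. Uniformly in q, we have $s_\gamma(q)=(1-q)/\beta+O(\gamma/B)$. In particular $G_p(s_\gamma(0))\to1$.

For $q=e^{-i\beta\omega}$ and $|\omega|\le\pi/\beta$, we have $s_\gamma(q)\to i\omega$ and $|s_\gamma(q)|\ge2|\omega|/\pi-o(1)$. Also, $G_p(s_\gamma(0))^2N(G^\gamma)$ is at most the mean of $|1-G_p(s_\gamma)|^2$ over the circle. By (A.5) and dominated convergence,

$$N(G^\gamma)\le(1+o(1))\,\beta\,\|1-G_p\|^2=(1+o(1))\,BK_p/\kappa .\tag{B.3}$$

Again by (A.5),

$$(B/\gamma)^p\,G^\gamma(e^{-i\gamma x})\to(\kappa Z(ix))^p,\tag{B.4}$$

and the left side is bounded by $C(1+|x|)^p$. Hence

$$\limsup J_\gamma(G^\gamma)/B\le\delta K_p/\kappa+\kappa^{2p}I(Z).$$

The right side can be made arbitrarily close to $C_*$.

**Step 4: rational filters.** *Fix γ, and let $G\in\mathcal G_p$ be continuous on the closed disc. There are $\Omega_p$-stable algorithms (1.1), with A stable and rational, whose values of N and $J_0$ exceed N(G) and $J_\gamma(G)$ by arbitrarily little.*

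We modify G three times.

(a) *Removing the singular spectrum.* Replacing G(q) by G(rq), with r near 1, we may assume that $w=G^{1/p}$ is continuous and satisfies $\mathrm{Re}(1/w)\ge c>0$ on the closed disc.

The image of the singular part of μ under $x\mapsto e^{-i\gamma x}$ is singular. Choose a compact symmetric null set Γ which carries all but an arbitrarily small part of its mass. With g as in (P3) and $0<\epsilon\le\frac12$, set

$$w_\epsilon=\big((1-\epsilon)/w+\epsilon g\big)^{-1}.$$

Then $w_\epsilon^{\,p}$ belongs to $\mathcal G_p$ and is continuous on the closed disc. It is bounded by $(2/c)^p$, vanishes on Γ, and tends to G elsewhere as ε → 0. By dominated convergence, it has the required values of N and $J_0$.

(b) *Passing to a polynomial.* Dilate again and truncate the Taylor series. This gives a uniform approximation by a real polynomial G, with G(0) = 1, which maps the closed disc into $C_p$.

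(c) *Inserting the integrator.* Multiply G by $d_r=(1-q)/(1-rq)$. We have $|d_r|\le2$ and $d_r(1)=0$, and $d_r\to1$ elsewhere as r → 1. So N and $J_0$ increase arbitrarily little. For $0<|\omega|\le\pi$ and some c′ > 0,

$$|\arg d_r(e^{i\omega})|=\frac\pi2-\arctan\Big(\frac{1+r}{1-r}\,\Big|\tan\frac\omega2\Big|\Big),\qquad|\arg G(e^{i\omega})|\le\min\Big(C|\omega|,\ \frac{p\pi}2-c'\Big).$$

Since p ≥ 1, the sum is less than $p\pi/2$ for all such ω when r is near 1. The maximum principle extends this to the open disc. By Lemma 1, $Gd_r$ is the sensitivity of an $\Omega_p$-stable algorithm. Its filter $A=(1-Gd_r)(1-rq)/(qG)$ has no pole in the closed disc.

This proves the claim. Together with step 3 and Lemma 2, where N → 0, it gives the upper bound in Theorem 2(i). Applied to G = 1, it gives Theorem 2(ii).

**Step 5: matrix filters.** Let $G=(I+L)^{-1}$. The identity

$$\lambda\,(\lambda I+(1-\lambda)G)^{-1}=I-(1-\lambda)(I+\lambda L)^{-1}$$

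shows that the eigenvalues of G lie in $C_p\cup\{0\}$ on the closed disc.

None of them vanishes in the open disc. Otherwise, by Hurwitz's theorem, $\det(G+\epsilon I)$ would have a zero for small ε > 0, and −ε would be an eigenvalue.

So $g=\exp(\frac1n\mathrm{Tr}\log G)$ belongs to $\mathcal G_p$, and $|g|^2=|\det G|^{2/n}\le\frac1n\mathrm{Tr}\,GG^*$. Using (2.3) and $\mathrm{cov}\,\eta_t\ge\Delta=(\delta/n)I$, we get

$$J(L)\ge\delta\Big(\frac1{2\pi n}\int_{-\pi}^\pi\mathrm{Tr}\,GG^*\,d\omega-1\Big)+\frac1n\int\mathrm{Tr}\,GG^*(e^{-i\gamma x})\,\mu(dx)\ \ge\ J_\gamma(g).$$

Step 2 gives the lower bound in Theorem 2(iii), and scalar filters attain it. ∎

**Step 6: proof of Theorem 3.** Here p = 2.

(i) If the algorithm is stable on [ε,1], then G omits $(-\infty,-\varepsilon/(1-\varepsilon)]$. Hence $\tilde G=\varepsilon+(1-\varepsilon)G$ belongs to $\mathcal G_2$. By Minkowski's inequality and Lemma 2,

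$$J_\gamma(\tilde G)^{1/2}\le J(L)^{1/2}+\varepsilon\Big(\int f\Big)^{1/2}.$$

Since $\varepsilon=o(B^{1/2})$, step 2 gives the lower bound. The upper bound is $J^*(\gamma,\varepsilon)\le J_2^*(\gamma)$.

(ii) For M > 0 and $u=3s/(2M)$, set

$$Z(s)=M\,\frac{(1+u)^3+u^3}{(1+u)^3-u^3}.$$

This function is PR, because $|u/(1+u)|<1$ in Π. The difference $Z(s)-s$ is bounded and continuous on the closed half-plane. Also, with C independent of M,

$$|Z(ix)^2-M^2|\le C\min(|x|^3/M,\ x^2).$$

Form $G^\gamma$ by (B.2), and set

$$\varepsilon'=\kappa^2M^2\gamma^{2/5},\qquad G=\frac{G^\gamma-\varepsilon'}{1-\varepsilon'} .$$

By (B.3) and (B.4),

$$\limsup J_\gamma(G)/B\le\delta K_2/\kappa+\kappa^4\int|Z(ix)^2-M^2|^2f(x)\,dx .$$

The integral tends to 0 as M → ∞, by dominated convergence. Choosing κ large, and then M large, makes the right side arbitrarily small.

Finally, replace $G^\gamma$ by a polynomial as in step 4(b). The resulting G omits $(-\infty,-\varepsilon'/(1-\varepsilon')]$ on the closed disc, so its algorithm is stable on [ε′,1]. This interval contains [ε,1] for small γ. Lemma 2 completes the proof. ∎

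# REFERENCES

C. BARRATT, S. BOYD (1992): "Interactive loop-shaping design of MIMO controllers", IEEE Symp. on Computer-Aided Control System Design.

A. BENVENISTE (1984): "Design of one-step and multistep adaptive algorithms for the tracking of time varying systems", INRIA research report. Theorem numbers refer to the report; see also Int. J. Adaptive Control and Signal Processing 1 (1987).

A. BENVENISTE, G. RUGET (1982): "A measure of the tracking capability of recursive stochastic algorithms with constant gains", IEEE Trans. Automat. Control 27.

H. W. BODE (1945): *Network Analysis and Feedback Amplifier Design*, Van Nostrand.

G. DAHLQUIST (1963): "A special stability problem for linear multistep methods", BIT 3.

DLMF: *NIST Digital Library of Mathematical Functions*, chapter 15.

P. L. DUREN (1970): *Theory of Hᵖ Spaces*, Academic Press.

V. A. EPANECHNIKOV (1969): "Non-parametric estimation of a multivariate probability density", Theory Probab. Appl. 14.

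F. M. GARDNER (2005): *Phaselock Techniques*, 3rd ed., Wiley.

K. HOFFMAN (1962): *Banach Spaces of Analytic Functions*, Prentice-Hall.

Y. JIN, X. ZHENG, L. GUO (2026): "Momentum LMS theory beyond stationarity: stability, tracking, and regret", arXiv:2602.11995.

L. LESSARD, B. RECHT, A. PACKARD (2016): "Analysis and design of optimization algorithms via integral quadratic constraints", SIAM J. Optim. 26.

L. LINDBOM, M. STERNAD, A. AHLÉN (2001): "Tracking of time-varying mobile radio channels, Part I: the Wiener LMS algorithm", IEEE Trans. Commun. 49.

H. MOHAMMADI, M. RAZAVIYAYN, M. R. JOVANOVIĆ (2025): "Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms", IEEE Trans. Automat. Control 70.

Y. NESTEROV (2018): *Lectures on Convex Optimization*, Springer.

S. SAHU, C. J. HOGAN, M. T. WELLS (2026): "On the provable suboptimality of momentum SGD in nonstationary stochastic optimization", arXiv:2601.12238.

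J. T. SCRUGGS (2025): "Optimal H₂ control with passivity-constrained feedback: convex approach", arXiv:2505.10811.

H. SHU, E. P. SIMON, L. ROS (2015): "On the use of tracking loops for low-complexity multi-path channel estimation in OFDM systems", Signal Processing; HAL hal-01174265.

A. TANNENBAUM (1980): "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor", Int. J. Control 32.

B. VAN SCOY, G. BIANCHIN (2025): "Temporal variabilities limit convergence rates in gradient-based online optimization", arXiv:2510.12512.

A. X. WU, I. R. PETERSEN, I. SHAMES (2025): "A fundamental convergence rate bound for gradient based online optimization algorithms with exact tracking", arXiv:2508.21335.

W. WU, J. CHEN, M. R. JOVANOVIĆ, T. T. GEORGIOU (2024): "Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm", arXiv:2409.19882.
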